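# Limit of the mean-field description of small-world networks of inhibitory FitzHugh-Nagumo neurons: The critical degree tail $\exp(-K^{1/3})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasegawa's mean-field theory of small-world networks [Phys. Rev. E **70**, 066107 (2004)] predicts that the variance $\rho$ of the population-averaged voltage and the synchronization ratio $S$ vanish as the number $N$ of neurons grows. We determine how much degree heterogeneity this prediction tolerates. We study his noisy FitzHugh-Nagumo model with *inhibitory* sigmoid couplings of fixed strength, from zero initial values and at a fixed time. Let the fraction of neurons with more than $K$ links be at most a constant times $\exp(-K^\nu)$. We prove that $\rho$ and $S$ vanish for every such sequence of networks if and only if $\nu\ge1/3$. Over all networks with degrees at most $K$, the supremum of $N\rho$ is $\exp(K^{1/3+o(1)})$. For $\nu<1/3$, a counterexample is obtained by adding an arbitrarily small fraction of designed shortcuts to a ring. Its degree variance is arbitrarily small, yet a bounded current applied to a bounded number of neurons shifts the population average by an amount bounded below independently of $N$.

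## I. INTRODUCTION

A mean-field theory of a neuron network presupposes self-averaging: independent noises should cancel in the population average. For globally coupled FitzHugh-Nagumo (FN) neurons this is expressed by the propagation of chaos [1]. Real networks are sparse and heterogeneous [2], and heterogeneity is known to affect synchronization [3].

Hasegawa [4] extended his dynamical mean-field approximation (DMA) [5] to small-world (SW) networks of FN neurons. He obtained 13 equations in which heterogeneity enters through the relative variance $\delta R$ of the degrees, and found $\rho\propto N^{-1}$ and $S\propto N^{-1}$. He gave weak noise and $\delta R\ll1$ as the conditions of validity, and proposed an extension to broader degree distributions. His equations allow either sign of the coupling, while his simulations use excitatory couplings. An important feature of his model is that synaptic inputs are added without being divided by the degree.

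The closest rigorous works concern sparse graphs. Oliveira, Reis and Stolerman [6] and Lacker, Ramanan and Wu [7] proved laws of large numbers for interacting diffusions with Lipschitz interactions that are divided by the degree. Ganguly and Ramanan [8] removed this normalization for jump processes under a percolation condition. They also constructed a jump process that is ill posed on an infinite graph outside their class. These results do not cover the model of Ref. [4]. For that model, Gronwall's inequality bounds the growth rate of perturbations by a constant times the largest degree $K$. Contraction estimates for rate networks, which are expressed through the spectrum of the coupling matrix [9,10], have the same order in the worst case.

Our purpose is to find the true limit of self-averaging for inhibitory couplings. We show that the relevant growth rate is $K^{1/3}$ rather than $K$, and we construct networks which attain this exponent. They show that neither a small $\delta R$ nor bounds on all moments of the degree justify a mean-field theory.

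Section II gives the model and the results. The upper bounds are proved in Sec. III A, and the example is constructed in Sec. III B. Section IV contains the conclusion and discussion. The estimates for single neurons and for the building block of the example are derived in Appendices A and B.

## II. NETWORKS OF INHIBITORY FN NEURONS

### A. Adopted model

A network is a simple undirected graph on $N$ neurons, with adjacency matrix $c_{ij}$ and degrees $K_i$. The model of Ref. [4] with coupling strength $J=-g<0$ is

$$
dx_i=\Big[F(x_i)-cy_i+I(t)-g\sum_jc_{ij}G(x_j)\Big]dt+\beta\,dW_i,\tag{1}
$$

$$
dy_i=(bx_i-d\,y_i+e)\,dt,\qquad x_i(0)=y_i(0)=0,\tag{2}
$$

where $F(x)=kx(x-a)(1-x)$, $G(x)=1/[1+\exp(-(x-\theta)/\alpha)]$, and the $W_i$ are independent standard Brownian motions.

We fix $k,b,c,\alpha,g>0$, $d\ge0$, real $a,e,\theta$, and an observation time $T>0$. The common input $I(t)$ is any fixed bounded measurable function, for example a single pulse or zero. Unless stated otherwise, $\beta>0$ is fixed. The letter $C$ denotes positive constants which may change from line to line. They may depend on the fixed parameters, but not on $N$ or the network.

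Let $X=N^{-1}\sum_ix_i(T)$. For a given network, with $\mathbb E$ the average over noise, put

$$
\mu=\mathbb EX,\qquad \rho=\mathbb E(X-\mu)^2,\qquad \gamma=\frac1N\sum_i\mathbb E[x_i(T)-\mu]^2,\qquad S=\frac{N\rho/\gamma-1}{N-1}.\tag{3}
$$

For fixed $\nu,A>0$, let $\mathcal G(\nu,A)$ be the class of networks with $N\ge2$ and

$$
\#\{i:K_i>K\}\le AN\exp(-K^\nu)\qquad\text{for all }K\ge0.\tag{4}
$$

On this class $1/C\le\gamma\le C$ (Appendix A), so that

$$
\frac\rho C-\frac1{N-1}\le S\le C\rho.\tag{5}
$$

It is therefore enough to study $\rho$.

### B. Statement of results

**Theorem 1.** For the inhibitory model (1), (2) the following hold.

(i) If all degrees are at most $K$, where $K\ge1$, then $N\rho\le\exp(CK^{1/3})$. In particular, on $\mathcal G(\nu,A)$ with $\nu>1/3$,
$$\rho\le N^{-1}\exp[C(\ln N)^{1/(3\nu)}]=N^{-1+o(1)}.$$

(ii) There is $\chi>0$ such that $\rho\le CN^{-\chi}$ on $\mathcal G(1/3,A)$.

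**Theorem 2.** Fix $0<\nu<1/3$, $p>0$, $Z\ge0$ and $\beta_0>0$. There are $N_0,n_0,h_0,\delta_0>0$ with the following property. To any network with $N\ge N_0$ and degrees at most $Z$, one can add at most $pN$ links so that the inhibitory model satisfies:

(a) $\#\{i:K_i>K\}\le pN\exp(-K^\nu)$ for all $K\ge Z$.

(b) For every $\beta\in[0,\beta_0]$, an extra current $-h_0$, applied to a certain set of $n_0$ neurons during $[T/2,T]$, lowers $\mu$ by at least $\delta_0$.

(c) Without this current, for every $\beta\in(0,\beta_0]$,
$$\rho\ge\delta_0^2\exp\left(-\frac{n_0h_0^2T}{2\beta^2}\right).$$

If the initial network is a regular ring, (a) shows that $\delta R$ and the change in the number of triangles per neuron are $O(p)$. All moments of the degree are bounded uniformly in $N$.

**Corollary.** For the inhibitory model with fixed $\beta>0$ and $T>0$:

(1) $\rho$ and $S$ tend to zero along every sequence in $\mathcal G(\nu,A)$ with $N\to\infty$ if and only if $\nu\ge1/3$.

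(2) The supremum of $N\rho$ over all networks with degrees at most $K$ is $\exp(K^{1/3+o(1)})$ as $K\to\infty$.

*Proof.* For (1), use Eq. (5), Theorem 1, and Theorem 2 with $Z=0$, $p=A$. For the lower bound in (2), take any $\nu<1/3$, $Z=0$, $p=1$, and the largest integer $N<\exp(K^\nu)$. By (a), no degree exceeds $K$, and by (c), $N\rho\ge N/C$. ∎

### C. Summary of the method

In the variable $\int_{-\infty}^xG$, mutual inhibition becomes an annihilation reaction. It then cannot increase the $\ell^1$ distance between two solutions, whatever the graph. The remaining amplification is limited by the cubic $F$, which confines a neuron of degree $K$ to $|x|,|y|\lesssim K^{1/3}$.

The example exploits this remainder. A neuron which has been strongly inhibited retains a drive $-cy$ of nearly $K^{1/3}$, and rises at that speed when released. This is postinhibitory rebound, which is known to support waves in inhibitory networks [11]. We build modules which store such a drive, wait for a signal, and pass it to two further modules in a time close to $K^{-1/3}$. In a binary tree of these modules the delays can be made summable.

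## III. DERIVED BOUNDS

We measure the noise of neuron $i$ by

$$
H_i=\beta\sup_{0\le s<t\le T}\frac{|W_i(t)-W_i(s)|}{(t-s)^{1/3}}.
$$

Fernique's theorem gives

$$
\mathbb P(H_i>h)\le C\exp(-h^2/C),\tag{6}
$$

and Lemma A2 gives, on $[0,T]$,

$$
|x_i|+|y_i|\le C\,(1+K_i^{1/3}+H_i^{3/5}).\tag{7}
$$

### A. Light tails: Proof of Theorem 1

**From response to variance**

Let $h=(h_i)$ be progressively measurable, with $r^2=\mathbb E\sum_i\int_0^Th_i^2dt<\infty$. Let $(\tilde x,\tilde y)$ solve Eqs. (1) and (2) with $dW_i$ replaced by $dW_i+h_i\,dt$, and let $\tilde X$ be its population average.

**Lemma 1.** If $\mathbb E|\tilde X-X|\le(1+r)\Delta$ for all such $h$, then $\rho\le7\Delta^2$.

*Proof.* The formula of Boué and Dupuis [12] states that, for a bounded Borel function $f$ of the Brownian path,

$$
\ln\mathbb E\exp f(W)=\sup_h\mathbb E\Big[f\Big(W+\int_0^\cdot h\Big)-\frac12\int_0^T|h|^2dt\Big].
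$$

Let $X'$ be $X$ clipped to a bounded interval, and take $f=\pm(X'-\mathbb EX')/\Delta$. The supremum is at most $\sup_r(1+r-r^2/2)=3/2$. Hence
$$1+\frac{\operatorname{Var}X'}{2\Delta^2}\le\mathbb E\cosh f\le\exp(3/2).$$
Now remove the clipping. ∎

**Cancellation of the coupling**

Put $\varphi(x)=\int_{-\infty}^xG$, $z_i=\varphi(x_i)-\varphi(\tilde x_i)$ and $s_i=\operatorname{sgn}z_i$, with $\operatorname{sgn}0=0$. Write $G_i=G(x_i)$ and $\tilde G_i=G(\tilde x_i)$. Since $|G'|+|G''|\le CG$,

$$
|G_i-\tilde G_i|+|G'(x_i)-G'(\tilde x_i)|\le C|z_i|.\tag{8}
$$

Itô's formula gives

$$
d\varphi(x_i)=\Big\{G_i[F(x_i)-cy_i+I]+\frac{\beta^2}2G'(x_i)-g\sum_jc_{ij}G_iG_j\Big\}dt+\beta G_i\,dW_i.
$$

Apply it again to $(z_i^2+\eta^2)^{1/2}$ and let $\eta\to0$. By Eq. (8), the second-order term is $O(\eta)$, so $d|z_i|=s_i\,dz_i$. In $\sum_id|z_i|$, a link $\{i,j\}$ contributes

$$
-g\,(s_i+s_j)(G_iG_j-\tilde G_i\tilde G_j)\,dt\le0.\tag{9}
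$$

Indeed, $s_i+s_j>0$ implies $G_i\ge\tilde G_i$ and $G_j\ge\tilde G_j$, and similarly for the opposite sign. This is the cancellation familiar from reaction equations of annihilation type.

**Remaining terms**

Let $m_z,m_x,m_y$ be the averages, over neurons and noise, of $|z_i|$, $|x_i-\tilde x_i|$ and $|y_i-\tilde y_i|$. Put $\bar h=\beta N^{-1}\sum_i\mathbb E|h_i|$.

Fix a cutoff $\Lambda\ge1$. Treating $x\ge-\Lambda^{1/3}$ and $x<-\Lambda^{1/3}$ separately, we find

$$
(GF)'(x)\le C\Lambda G(x)+C\Lambda^{-2}.\tag{10}
$$

By Eqs. (6) and (7), there is $C_0$ such that

$$
\mathbb E[y_i^2;\,|y_i|>C_0\Lambda]\le C\exp(-\Lambda^{10/3}/C)\qquad\text{if }K_i\le\Lambda^3.\tag{11}
$$

Define the error terms

$$
e_1=\frac1N\sum_i\mathbb E\big[|y_i|\min(1,|x_i-\tilde x_i|);\,|y_i|>C_0\Lambda\big],\qquad e_2=\frac1N\sum_{K_j>\Lambda^3}K_j.
$$

We use Eqs. (8)–(10), the bound $F'\le C$, and
$$|G_iy_i-\tilde G_i\tilde y_i|\le|y_i||G_i-\tilde G_i|+|y_i-\tilde y_i|.$$
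They give, in integrated form,

$$
\begin{aligned}
\dot m_z&\le C(\Lambda m_z+\Lambda^{-2}m_x+m_y+e_1)+\bar h,\\
\dot m_x&\le C(\Lambda^3m_z+m_x+m_y+e_2)+\bar h,\\
\dot m_y&\le b\,m_x.
\end{aligned}
$$

The combination $Q=m_z+\Lambda^{-1}m_y+\Lambda^{-2}m_x$ therefore obeys $\dot Q\le C_1\Lambda Q+C(\bar h+e_1+e_2)$, with $C_1$ independent of $\Lambda$. For $m=m_z+m_x+m_y$ and $s\le t$, we get

$$
m(t)\le C\Lambda^2\exp[C_1\Lambda(t-s)]\Big[m(s)+rN^{-1/2}+\sup_{[0,T]}(e_1+e_2)\Big].\tag{12}
$$

**Part (i).** Take $\Lambda=K^{1/3}$, so that $e_2=0$. Gronwall's inequality in $\ell^2$ gives the crude bound
$$N^{-1}\sum_i\mathbb E(x_i-\tilde x_i)^2\le\exp(CK)\,r^2/N.$$
The Cauchy-Schwarz inequality and Eq. (11) then yield

$$
e_1\le C\exp(CK-K^{10/9}/C)\,rN^{-1/2}\le CrN^{-1/2}.
$$

Equation (12) with $s=0$ and Lemma 1 prove the first assertion. The second follows because Eq. (4) bounds the largest degree by $C(\ln N)^{1/\nu}$.

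**Part (ii).** Equations (4), (7) and (11) give $e_1+e_2\le C\exp(-\Lambda/2)$. We lower the cutoff as time proceeds, in the manner of Yudovich's uniqueness argument [13]. We may assume that $N$ is large.

Divide $[0,T]$ into a fixed number of intervals of length at most $1/(8C_1)$. On the $j$th interval take $\Lambda=2^{1-j}\ln N$. Then $\exp(-\Lambda/2)=N^{-2^{-j}}$, and the prefactor in Eq. (12) is at most $C\exp(\Lambda/4)=CN^{2^{-j-1}}$. By induction,
$$m\le C(1+r)N^{-2^{-j-1}}$$
at the end of the $j$th interval. Lemma 1 completes the proof. ∎

### B. Heavy tails: Proof of Theorem 2

**Modules**

Let $0<\epsilon\le1/200$ be small. For a large integer $M$, called the scale, put

$$
L=\ln M,\qquad Y=M^{1/3-3\epsilon},\qquad D=\lceil M^{3\epsilon}\rceil,\qquad R=\lceil M^{1/3+\epsilon}\rceil.\tag{13}
$$

From now on the constants $C$ are uniform in $\beta\in[0,\beta_0]$. They do not depend on $\epsilon$ or $M$, provided that $M$ exceeds a threshold depending on $\epsilon$. The same holds for the constants in $O(\epsilon)$. The symbol $o(\cdot)$ denotes deterministic bounds as $M\to\infty$ at fixed $\epsilon$.

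At each vertex of a finite rooted binary tree we place a module. The scales of a parent and a child differ by a factor of at most two. A module of scale $M$ consists of:

1. $M$ *sources*;
2. $D$ *leaves* for each source, each linked to that source;
3. $\lceil M/L\rceil$ *guards*;
4. $R^2$ *relays* for each child of the module.

Guards and relays form the *core*. Each source is linked to every core neuron, and each guard to every other core neuron. The relays assigned to a child are split into $R$ groups of size $R$. The guards of that child are split into $R$ groups, as equally as possible, and corresponding groups are completely linked.

The modules occupy arbitrary disjoint sets of neurons of the given network, and we add those of the above links which are missing. A module has at most $3M^{1+3\epsilon}$ neurons, each of degree at most $3M$. A relay is linked to at most $M^{2/3-\epsilon}$ guards of its child.

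For a guard $i$, let $u_i(t)$ be the sum of $G(x_j)$ over its group of relays in the parent. At the root we consider two cases: $u_i=0$ (*unstimulated*), and $u_i=R$ for $t\ge T/2$, zero before (*stimulated*). In all cases the guard receives the current $-gu_i$.

With $q_i=-cy_i$, each neuron of a module obeys

$$
dx_i=[F(x_i)+q_i-U_i+B_i]\,dt+\beta\,dW_i.\tag{14}
$$

Here $U_i\ge0$, called its *input*, is the inhibition through the links just described, including the stimulus. The term $B_i$ collects $I(t)$ and the other links. We use only $|B_i|\le\sup|I|+gZ$.

Let $\tau=\kappa L/Y$, where $\kappa=O(\epsilon)$ is specified in Appendix B. We call a module

- *tame* if $H_i\le L^{2/3}$ for all its neurons;
- *good* if it and its children are tame;
- *quiet up to $s$* if $\int_0^su_i\,dt\le1$ for all its guards;
- *triggered at $s$* if it is quiet up to $s$ and $u_i\ge M^{1/3+\epsilon}/4$ on $[s+\tau,T]$ for all its guards.

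The next two statements are deterministic and are proved in Appendix B. They hold for sufficiently small $\epsilon$ and sufficiently large scales.

**Proposition 1 (waiting).** Let a good module be quiet up to $s\in[T/2,T]$. Then, on $[T/4,s]$,

$$
\begin{aligned}
&G(x_i)=M^{o(1)}Y/M,\quad Y/C\le q_i\le CY&&\text{in the core},\\
&-CM^{1/9}\le x_i\le-L^2/2,\quad q_i\le CM^{1/4}&&\text{for sources}.
\end{aligned}\tag{15}
$$

Moreover, $\int_0^s\sum_{\rm relays}G(x_i)\,dt\le1/2$. In particular, its children are quiet up to $s$.

**Proposition 2 (transmission).** Let a good module be triggered at $s\in[T/2,3T/4]$. Then its guards satisfy $x_i(T)\le-M^{1/9+\epsilon/3}/C$. Each good child is triggered at some time in $[s,s+M^{-1/3+C_2\epsilon}]$, where $C_2$ does not depend on $\epsilon$.

**The tree**

Choose $3<\lambda<1/\nu$, and then $\epsilon$ so small that $\lambda(1/3-C_2\epsilon)>1$. Take a complete binary tree of height $n$. Its $2^{n-j}$ modules at height $j$ have the scale

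$$
M_j=\big\lceil(j_0+\min\{j,n-j\})^\lambda\big\rceil,\qquad 0\le j\le n,\tag{16}
$$

where $j_0$ is a large constant. The root and the bottom modules thus have the same scale $M_0$, independent of $n$. Since $M_j\le2M_0(1+j)^\lambda$,

$$
\sum_j2^{n-j}M_j^\ell\le C\,2^nM_0^\ell\qquad(0\le\ell\le3),\tag{17}
$$

with $C$ independent of $j_0$. For large $j_0$, the delays in Proposition 2 sum to at most $T/4$ along any branch, uniformly in $n$.

Call a module *reliable* if it and all its ancestors are good. By Eq. (6), the probability that a given module is unreliable is at most

$$
\pi_0=C\sum_{j\ge j_0}j^{2\lambda}\exp[-(\ln j)^{4/3}/C].
$$

As $j_0\to\infty$, this decreases faster than every power of $M_0$.

**Response**

Drive the unstimulated solution $x$ and the stimulated solution $\hat x$ by the same noise. By induction from the root, every reliable module is quiet up to $T$ in the former, and is triggered at a time in $[T/2,3T/4]$ in the latter.

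In a tame module all voltages are at most $CM^{1/9}$, and leaves have $|x_i|\le L$ [Eq. (B1)]. The two propositions therefore give, for a reliable module,

$$
\sum_{i\in\text{module}}[x_i(T)-\hat x_i(T)]\ge\frac{M^{10/9+\epsilon/3}}{CL}-CM^{10/9}-2MDL\ge M^{10/9}.\tag{18}
$$

By Lemma A2 and the Cauchy-Schwarz inequality, the event that a module is unreliable contributes at most $C\sqrt{\pi_0}\,M^2$ in absolute value to the expectation of this sum.

Neurons outside the modules have degree at most $Z$. By Eq. (17), they have at most $C2^nM_0^{1+3\epsilon}$ links to the modules. Since $0<G<1$, Gronwall's inequality in $\ell^1$ bounds the sum of their $|x_i-\hat x_i|$ by $C2^nM_0^{1+3\epsilon}$.

Among the positive contributions (18) we keep only the bottom level. For large $j_0$ this gives

$$
N(\mu-\hat\mu)\ge2^n\big[(1-\pi_0)M_0^{10/9}-C\sqrt{\pi_0}\,M_0^2-CM_0^{1+3\epsilon}\big]\ge2^n.\tag{19}
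$$

We now fix $j_0$.

**Degrees**

A neuron of degree greater than $K\ge Z$ lies in a module with $3M_j>K$, hence at a height $j>(K/6)^{1/\lambda}-j_0$. Since $1/\lambda>\nu$, there are at most $C'2^n\exp(-K^\nu)$ such neurons, where $C'$ does not depend on $n$ or $K$. Enlarge $C'$ so that $C'2^n$ also bounds the numbers of neurons and links used.

Put $\eta=\min(p,1)/C'$, and choose $n$ with $\eta N/2<2^n\le\eta N$. The construction then fits into the network, adds at most $pN$ links, and satisfies (a). Equation (19) gives (b), with $\delta_0=\eta/2$, $n_0=\lceil M_0/\ln M_0\rceil$ and $h_0=g\lceil M_0^{1/3+\epsilon}\rceil$.

**Variance**

For $\beta>0$, the stimulus is a deterministic shift of the Brownian paths. Its Cameron-Martin density $\mathcal D$ satisfies $\mathbb E\mathcal D=1$ and $\mathbb E\mathcal D^2=\exp[n_0h_0^2T/(2\beta^2)]$. As in the Chapman-Robbins inequality [14],

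$$
\delta_0^2\le(\hat\mu-\mu)^2=\big(\mathbb E[(X-\mu)\mathcal D]\big)^2\le\rho\,\mathbb E\mathcal D^2.
$$

This proves (c). ∎

## IV. CONCLUSION AND DISCUSSION

For FN networks with inhibitory sigmoid couplings of fixed strength, observed at a fixed time, we have shown that

(1) the $N^{-1}$ law for $\rho$ and $S$ holds as an upper bound, up to a factor $N^{o(1)}$, for every wiring whose degree tail has exponent $\nu>1/3$;

(2) self-averaging persists at $\nu=1/3$; and

(3) it fails for some wirings for every $\nu<1/3$, even with arbitrarily small $\delta R$.

By item (3), a theory which predicts $\rho\to0$ from the mean degree, the clustering coefficient and $\delta R$ cannot hold for all networks with small $\delta R$. Bounds on higher moments of the degree do not remove the obstruction. An extension of the DMA to all networks obeying a lognormal or power-law bound on the degree tail is thus impossible without a further assumption on the wiring.

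These are worst-case results. Our shortcuts are designed, so they do not contradict the simulations of randomly rewired excitatory rings in Ref. [4]. The constants in Theorem 2 are far from practical. The bound in its part (c) is exponentially small in $\beta^{-2}$, whereas the response in part (b) is uniform in $\beta$ and persists without noise.

We have not determined the best $\chi$ at $\nu=1/3$, nor whether the factor $N^{o(1)}$ in item (1) is necessary. Both Eq. (9) and the construction use inhibition, and the critical tail for excitatory couplings is left open.

## APPENDIX A: ESTIMATES FOR SINGLE NEURONS

**Lemma A1 (barriers).** Suppose that $z(t)=z(s)+\int_s^tf+\xi(t)-\xi(s)$, where $\xi$ is continuous with oscillation at most $\omega$. If $f\le V$ whenever $z>\ell$, then

$$
z(t)\le\max\{z(s)+V(t-s),\ \ell+\max(V,0)(t-s)\}+\omega.
$$

The reflected statement gives lower bounds.

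*Proof.* Integrate from the last time at which $z\le\ell$, or from $s$ if there is none. ∎

The next three lemmas concern Eqs. (14) and (2), with $U\ge0$ and $|B|\le C$.

**Lemma A2 (size).** If $U\le Cm^3$ on $[0,T]$, with $m\ge1$, then $|x|+|y|\le C(m+H^{3/5})$.

*Proof.* Let $x^*=\max|x|$, so that $|y|\le C(1+x^*)$. Put $\ell=C[m+(x^*)^{1/3}+H^{3/5}]$ with $C$ large. For $|x|>\ell$ the drift points toward zero and has modulus at least $k\ell^3/2$. Integrating from the last visit to $[-\ell,\ell]$, we get

$$
x^*\le\ell+\sup_{t\ge0}(Ht^{1/3}-k\ell^3t/2)\le\ell+C(H/\ell)^{3/2}\le C\ell.
$$

The term $(x^*)^{1/3}$ can be absorbed on the left. ∎

**Lemma A3 (similar inputs).** For any two neurons,

$$
|x_i(t)-x_j(t)|\le C\Big(1+H_i+H_j+\int_0^t|U_i-U_j|\Big).
$$

*Proof.* Integrate from the last zero of $x_i-x_j$. Use $F'\le C$ and $|q_i-q_j|(t)\le bc\int_0^t|x_i-x_j|$, and apply Gronwall's inequality. ∎

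**Lemma A4 (recovery).** Let $m\ge\max(1,H)$. Suppose that $q-U\ge-Cm^3$ on $[t-m^{-2},t]\subset[0,T]$, apart from a term whose absolute integral is at most $g$. Then $x(t)\ge-Cm$.

*Proof.* Count the exceptional term as part of $\xi$ in Lemma A1. Let $\ell\ge C'm$ with $C'$ large. Then $\omega\le\ell$, and the drift is at least $k\ell^3/2$ below $-\ell$. So if $x\ge-4\ell$ at some time, then $x\ge-2\ell$ from a time $6/(k\ell^2)$ later until $t$. These delays, for $\ell=2^jC'm$ with $j\ge0$, sum to at most $m^{-2}$. ∎

**Derivation of Eq. (5).** Equations (4), (6) and (7) give $\gamma\le C$. By Eq. (4), at least half of the neurons have degree at most a constant. For such a neuron the coupling is a bounded drift. Girsanov's theorem and the Cauchy-Schwarz inequality give

$$
\mathbb P(|x_i(T)-\mu|\le\eta)\le C\,\mathbb P(|x^\circ(T)-\mu|\le\eta)^{1/2},
$$

where $x^\circ$ is an isolated neuron. Its path law is absolutely continuous with respect to that of $\beta W$, so $x^\circ(T)$ has no atoms. For a small fixed $\eta$, the right side is thus below $1/2$ for all $\mu$. Hence $\gamma\ge\eta^2/4$. Finally, $\rho\le\gamma$ gives $\rho/\gamma-1/(N-1)\le S\le\rho/\gamma$.

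## APPENDIX B: DERIVATION OF PROPOSITIONS 1 AND 2

### 1. Tame modules

In a tame module the noise has oscillation $o(L)$. Since $\ln G$ is Lipschitz, a change $o(L)$ in $x$ changes $G(x)$ by a factor $M^{o(1)}$. We call a neuron *off* if $x\le-L^2/4$. The total input from all off neighbors is then $o(1)$.

Lemmas A2 and A1 give

$$
|x_i|,\ |q_i|,\ |\dot q_i|\le CM^{1/3},\qquad x_i\le CM^{1/9},\qquad |x_i|\le L\ \text{for leaves}.\tag{B1}
$$

We also use

$$
q_i(t)=-c\int_0^t\exp[-d(t-t')]\,[bx_i(t')+e]\,dt'.\tag{B2}
$$

**Storing the drive.** Let $t_0=1/(2gD)$. On $[0,t_0]$ the noise is $o(1)$. As long as all sources lie in $[-1,1]$, each core neuron receives at least $gMG(-1)$. Its drift is then at most $-M/C$ above $-M^{1/3}/C$, so Lemma A1 gives

$$
x_i(t)\le1-\frac{\min(M^{1/3},Mt)}C,\qquad\int_0^tG(x_i)\le\frac CM.\tag{B3}
$$

The core has at most $2M/L$ neurons. During this period a source therefore moves by at most
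$$Ct_0+gDt_0+C/L+o(1)<1.$$
So no source leaves $[-1,1]$, and Eq. (B3) holds up to $t_0$. Since $M^{1/3}t_0\ge Y/C$ and $Y\gg M^{1/9}$, Eqs. (B1)–(B3) yield

$$
q_i\ge c_1Y\qquad\text{in the core, on }[t_0,T],\tag{B4}
$$

where $c_1>0$ does not depend on $\epsilon$. We define $\kappa=24\alpha\epsilon/c_1$.

**Self-inhibition of the guards.** Suppose that the module is also quiet up to $s$. The inputs of two guards differ by $g(u_i-u_j+G_j-G_i)$, whose absolute integral is at most $C$. By Lemma A3, all guards are within $o(L)$ of each other on $[0,s]$. Hence $U_i\ge M^{1-o(1)}G_i$.

Let $\bar q\in[Y,CM^{1/3}]$ be an upper bound for their $q_i$ on $[t_0,s]$. Above a suitable level with $G=M^{o(1)}\bar q/M$, we have $F\le CL^3$ and $U_i\ge2\bar q$, so the drift is negative. By Eq. (B3), the guards are below that level at $t_0$. Thus

$$
G_i\le M^{o(1)}\bar q/M\le M^{-2/3+o(1)}\qquad\text{for guards, on }[t_0,s].\tag{B5}
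$$

The last bound is always available, by Eq. (B1). A relay meets at most $M^{2/3-\epsilon}$ guards of its child. Equations (B3) and (B5) therefore give the following property.

**(W)** If a child is tame and quiet up to $s$, the input from its guards to any relay of the parent has integral $o(1)$ over $[0,s]$. It is also pointwise $o(1)$ on $[T/4,s]$.

**Suppression.** By Eq. (B1), a neuron with $U_i\ge gM^{1/3+\epsilon}/4$ has drift at most $-M^{1/3+\epsilon}/C$ above $-M^{1/9+\epsilon/3}/C$. Since $M^{1/3+\epsilon}\tau\gg L^2$, Lemma A1 gives a second property.

**(Q)** While such an input persists:

- a neuron starting below $0$ is below $-L^2$ from time $\tau$ later on;
- a neuron starting below $-L^2/3$ stays off;
- any neuron is below $-M^{1/9+\epsilon/3}/C$ from time $T/8$ later on.

### 2. Proof of Proposition 1

**Step 1: The sources turn off.** For $t\le M^{-2\epsilon}$, a leaf satisfies $|x|\le Ct+Ht^{1/3}\le M^{-\epsilon/2}$, because its drift is bounded as long as $|x|\le1$.

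Let $t_1>t_0$ be the first time at which a source reaches $-L^2$. Before $t_1$, sources have $q\le CL^2$ and $F\le CL^6$. Their leaves force $x\le1-Dt/C$ up to $\min(t_1,M^{-2\epsilon})$. Hence $t_1\le CL^2/D\ll M^{-2\epsilon}$.

The inputs of two sources differ only through their leaves, by at most $CDM^{-\epsilon/2}$. By Lemma A3, all sources are at $-L^2+o(L)$ at time $t_1$.

Put $t_2=t_1+M^{-1/5}$. On $[t_1,t_2]$, Eq. (B1) gives $q\le CM^{2/15}$ for sources. Their drift above $-L^2$ is then at most $CM^{2/15}$, so they remain below $-L^2+o(L)$.

Let $\sigma$ be the earliest of three times:

- the time $s$;
- the first time after $t_1$ at which a source reaches $-L^2/2$;
- the first time at which $\int_0^t\sum_{\rm relays}G=1$.

We shall show that $\sigma=s$.

**Step 2: Upper bounds on the drives.** On $[t_0,s]$, Eq. (B5) bounds the sum of $G$ over the guards by $M^{1/3+o(1)}$. There are at most $2R^2$ relays, $u_i\le2R$, and a relay has at most $M^{2/3}$ links to its child. So the input to a source, and the part of the input to a core neuron which does not come from sources, are at most $M^{3/4}$.

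For sources, Lemma A1 and Eq. (B2) now give $x\ge-CM^{1/4}$ and $q\le CM^{1/4}$ on $[0,s]$.

For core neurons, Step 1 gives $U_i\le CM\exp(-Dt/C)+CM^{3/4}$ on $[0,\sigma]$. For $t\le t_0$ this is just the trivial bound $U_i\le CM$. We apply Lemma A4 for $t\ge t_0$, on intervals of length at most $M^{-1/2}\ll1/D$, and Eq. (B1) for $t\le t_0$. This gives

$$
x_i(t)\ge-C\big[M^{1/3}\exp(-Dt/C)+M^{1/4}\big].
$$

By Eq. (B2), $q_i\le CY$ in the core on $[0,\sigma]$. Equation (B5) then improves to $G_i\le M^{o(1)}Y/M$ for guards on $[t_0,\sigma]$.

**Step 3: The relays follow the guards.** By the definition of $\sigma$, the children are quiet up to $\sigma$. The inputs of a guard $i$ and a relay differ by $g(u_i-G_i+\sum_{\rm relays}G)$ and by the input described in (W). The absolute integral of this difference is at most $C$. By Lemma A3, all core neurons are within $o(L)$ of each other on $[0,\sigma]$. With Eq. (B3) and Step 2, this gives

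$$
\int_0^\sigma\sum_{\rm relays}G\le2R^2\,\frac{C+M^{o(1)}Y}M=M^{-\epsilon+o(1)}<\frac12.
$$

Together with Step 1, this shows that $\sigma>t_2$.

**Step 4: The core recovers and keeps the sources off.** On $[t_1,\sigma]$, a core neuron has

$$
U_i\le1+M^{1+o(1)}G_i\le M^{1/3},
$$

apart from the input from outside the module, whose integral is at most $g$. We count the latter as noise. Lemma A4 gives $x_i(t_1+M^{-2/9})\ge-CM^{1/9}$.

By Eq. (B4), the remaining drift is at least $c_1Y/2$ below a suitable level with $G=M^{-o(1)}Y/M$. Since $M^{1/9}/Y\ll M^{-1/5}$, Lemma A1 gives $G_i\ge M^{-o(1)}Y/M$ on $[t_2,\sigma]$.

On that interval each source therefore receives the input $M^{o(1)}Y\gg M^{1/4}$. Its drift is negative above $-L^2$, and it stays below $-L^2+o(L)$. With Step 3, this proves $\sigma=s$.

Finally, Lemma A4 gives $x\ge-CM^{1/9}$ for sources on $[T/4,s]$. The other bounds in Eq. (15) have been established above. ∎

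### 3. Proof of Proposition 2

The assertion about the guards at time $T$ follows from (Q).

Denote the module by $v$ and its good child by $w$. Quantities without a subscript belong to $v$, and $\tau/2\le\tau_w\le2\tau$. Below, "relays" means the relays of $v$ assigned to $w$. Proposition 1 applies up to time $s$, first to $v$ and then to $w$.

Consider the window $\mathcal W=[s,s+M^{-3/10}]$. By Eq. (B1), each $q_i$ changes in it by at most $CM^{1/30}$. This has two consequences.

First, the sources of $v$ have drift at most $CM^{1/4}$ above $-L^2$. They remain below $-L^2/3$ throughout $\mathcal W$.

Second, the core neurons of $v$ and $w$ have drift at most $CY$ above $-L^2$. For $t,t'\in\mathcal W$ with $0\le t'-t\le4\tau$, Lemma A1 gives

$$
G_i(t')\le M^{O(\epsilon)}\max\{G_i(t),G(-L^2)\}.\tag{B6}
$$

**Step 1: The guards of $v$ turn off.** By Eqs. (15) and (B6), the core of $v$ has $G\le M^{-2/3+O(\epsilon)}$ on $[s,s+2\tau]$. By (Q), its guards are off on $[s+2\tau,T]$.

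Let $s'$ be the first time at which $\int_0^tu_j=1$ for some guard $j$ of $w$. These integrals are at most $1/2$ at time $s$. During $[s,s+2\tau]$ they gain at most $2\tau RM^{-2/3+O(\epsilon)}=o(1)$. Hence $s'>s+2\tau$.

By (W), the relays receive at most $M^{1/3+O(\epsilon)}$ during $[s,s+2\tau]$. They start above $-CL$, so

$$
x_i(s+2\tau)\ge-M^{O(\epsilon)}.\tag{B7}
$$

**Step 2: The relays rise.** On $[s+2\tau,s']\cap\mathcal W$, their input is $o(1)$. By Eq. (B4), their drift is at least $V=c_1Y/2$ below the level $L$. For $t\le t'$ in this interval,

$$
x_i(t')\ge\min\{L,\ x_i(t)+V(t'-t)\}-o(L).\tag{B8}
$$

Once all relays exceed $\theta$, we have $u_j\ge R/2$. Equations (B7) and (B8) therefore force
$$s'\le s+M^{-1/3+O(\epsilon)}.$$
For small $\epsilon$, we also have $s'+2\tau_w\in\mathcal W$.

**Step 3: At $s'$ all relays are close to threshold.** Some guard of $w$ has $\int_{s+2\tau}^{s'}u_j\ge1/3$. Hence some relay $i$ has $\int_{s+2\tau}^{s'}G_i\ge1/(3R)$.

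If $x_i(s')\le0$, Eq. (B8) gives $x_i(t)\le x_i(s')-V(s'-t)+o(L)$ on this interval. Since $G(x)\le C\exp(x/\alpha)$,

$$
\frac1{3R}\le\frac{M^{o(1)}\exp[x_i(s')/\alpha]}Y.
$$

Whatever the sign of $x_i(s')$, we thus have $x_i(s')\ge-[4\epsilon+o(1)]\alpha L$.

The inputs of two relays differ only through the guards of $w$. By (W) and Lemma A3, all relays satisfy $x(s')\ge-5\alpha\epsilon L$.

**Step 4: The relays cross the threshold.** At $s'$, the guards of $w$ obey Eq. (B5). By Eq. (B6), they have $G\le M^{-2/3+O(\epsilon)}$ on $[s',s'+2\tau_w]$. Their input to a relay is at most $M^{O(\epsilon)}\ll Y$, so Eq. (B8) remains valid on this interval.

The choice of $\kappa$ gives $V\tau_w\ge6\alpha\epsilon L$. We may assume $\alpha\epsilon<1$. All relays are then above $\alpha\epsilon L-o(L)>\theta$ on $[s'+\tau_w,s'+2\tau_w]$. There we have

$$
u_j\ge R/2\ge M_w^{1/3+\epsilon}/4\tag{B9}
$$

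for every guard $j$ of $w$. By (Q), these guards are below $-L^2$ at time $s'+2\tau_w$.

**Step 5: The new state persists.** From time $s'+2\tau_w$ on, as long as all relays exceed $\theta$, property (Q) keeps the guards of $w$ and the sources of $v$ off. The guards of $v$ are off by Step 1. The relays therefore receive $o(1)$.

By Eq. (B4), which holds up to $T$, their drift is positive below $L$. By Lemma A1 they remain above $\alpha\epsilon L-o(L)$, so none of them returns to $\theta$. Thus Eq. (B9) holds on $[s'+\tau_w,T]$, and $w$ is triggered at $s'$. ∎
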